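\documentclass[11pt]{amsart}

\usepackage{amssymb}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathcal F}
\newcommand{\MRCA}{\operatorname{MRCA}}
\newcommand{\tc}{\text{:}}

\title[Species tree inference under natural selection]{Species tree inference under natural selection, by quartets but not by \textsl{STAR}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The consistency of species tree methods under the multispecies coalescent rests on the exchangeability of lineages, which natural selection destroys. We prove that rooted triple and quartet methods, including ASTRAL, remain consistent under selection of any form and strength, provided it acts alike in contemporaneous species, and we quantify how far the species may differ. With a bounded number of alleles per locus, the number of gene trees needed is of the same order as under neutrality. In contrast, STAR and NJst can be inconsistent under balancing selection, and on five or more taxa no encoding of gene trees by distance matrices has an expectation that always fits the species tree.
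\end{abstract}

\maketitle

\section{Introduction}

Trees relating the copies of a gene sampled from several species often disagree with one another, and with the tree relating the species. The multispecies coalescent model \citep{RY03} explains much of this as the outcome of genetic drift in ancestral populations, and widely used species tree methods are justified by their statistical consistency under it. That model describes neutral loci. Phylogenomic data sets, however, are commonly built from exons and conserved elements, which can be recognized across species precisely because selection has preserved them. The consequences for inference have been studied by simulation and in particular models \citep{Adams18,He20,Borges20}, but we know of no consistency theorem that allows selection to act on variation inherited from an ancestral species.

\medskip

The difficulty is seen clearly in the work of \citet{ADR13} on the STAR method of \citet{Liu09}. STAR encodes each rooted gene tree topology by a distance matrix, and builds a species tree from the average of these matrices. Allman, Degnan, and Rhodes proved that the expected matrix fits the species tree, for a whole family of encodings, and isolated the property of the coalescent responsible for this: lineages that have reached the same population are \emph{exchangeable}. The same property underlies the consistency of the unrooted analog of STAR, known as NJst or ASTRID \citep{LY11,Kreidl11,VW15,ADR18}. It also explains why the most probable rooted triples and quartets are those of the species tree \citep{Degnan09,ADR11}, the fact on which ASTRAL depends \citep{Mirarab14}.

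Under selection, exchangeability fails. The lineages with which a gene can coalesce depend on the allele it carries, and that allele is correlated with the history of the species through which the gene has passed. One might expect all of these methods to lose their guarantees together.

\medskip

We show instead that they separate. For triples and quartets, exchangeability of lineages can be replaced by a much weaker condition: the chance that a given ancestral gene is the ancestor of a sample should not depend on which descendant species is sampled. This holds under neutrality, with arbitrary population sizes. It also holds whenever contemporaneous species evolve by the same rules, and these rules may involve purifying, positive, or balancing selection of any strength, selection at linked sites, epistasis, and changing environments. Our main result is a single inequality, valid for any process in which species evolve independently after they split. It bounds the advantage of each correct triple and quartet from below, in terms of the amount of coalescence on internal edges and the extent to which the condition is violated. Each of its two terms is sharp up to a constant.

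For the Moran model with $K$ alleles we obtain more. If the shortest internal edge of an $n$-taxon species tree has small length $f$, then $O(K^4f^{-2}\log n)$ gene trees suffice, regardless of the selection coefficients, mutation rates, and population size. For fixed $K$ this is the order that \citet{SRM18} showed ASTRAL needs under neutrality.

STAR and NJst behave differently. Both can be misled by a two-allele balanced polymorphism that is maintained identically in all species. \citet{ADR13} raised the question of which other encodings of gene trees have expectations that fit the species tree, and one might hope to find among them one that is robust to selection. We close by proving that on five or more taxa there is none.

\medskip

Several of our tools have precedents. For neutral gene duplication and loss, \citet{LMWR21} proved the consistency of quartet methods by conditioning on the gene copies at an ancestral node and applying the Cauchy--Schwarz inequality. In their setting the copies are exchangeable, so the ancestor of a sample is uniformly distributed among them. Here its distribution is arbitrary, and may be correlated in any way with the ancestral genealogy. We handle this through a sum-of-squares identity, which is an analog for trees of one that \citet{Lehmann51} used to construct an unbiased two-sample test on the line. The distribution of the ancestor is a form of reproductive value, whose martingale property is familiar in population genetics \citep{BE11}.

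\section{Population processes without exchangeability}\label{sec:model}

Throughout, $\psi$ is a rooted binary species tree on a set $\mathcal X$ of $n\ge3$ taxa. We model a non-recombining locus forward in time. Each edge of $\psi$, and an additional edge above the root, carries a finite, non-empty population of genes. A birth splits one gene lineage in two, and a death ends one. A gene with many offspring is recorded by a succession of binary splits, arranged at random if the model does not order them.

Let $P_v$ be the set of genes present at the speciation $v$, and assume those at the root have a common ancestor. At $v$ each gene of $P_v$ splits in two, one for each daughter population. (A founder event is then described by deaths at the top of a daughter edge.) Finally, one gene is sampled from each taxon, and is given the name of that taxon. The genealogy of the sample is a rooted binary topological gene tree $T$ on $\mathcal X$.

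The \emph{history} of an edge comprises everything random that occurs on it: births, deaths, genotypes, environments, and, on a pendant edge, the choice of the sample. Let $\FF_v$ be the $\sigma$-field generated by the histories of all edges that are not below $v$. Thus $P_v$ and its genealogy are determined by $\FF_v$, and $\FF_w\subseteq\FF_v$ if $w$ is ancestral to $v$.

\begin{defn}\label{def:process}
A \emph{population process} on $\psi$ is a joint distribution of the histories such that, for each internal vertex $v$, the histories of the two subtrees descending from $v$ (each including its top edge) are conditionally independent given $\FF_v$.
\end{defn}

This says only that species evolve separately once they have split. For a taxon $i$ below $v$, define the \emph{ancestor distribution} on $P_v$ by
$$\pi_v^i(x)=\PP(\text{the gene sampled from $i$ descends from $x$}\mid\FF_v).$$
We summarize a population process by two numbers. Its \emph{heterogeneity} is
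$$\varepsilon=\max_v\ \max_{i,j\text{ below }v}\ \EE\,\|\pi_v^i-\pi_v^j\|,$$
where $\|\cdot\|$ denotes total variation distance. Its \emph{minimum coalescence probability} is
$$\kappa=\min_{i,j}\ \PP(\text{the genes from $i$ and $j$ have the same ancestor in $P_u$}),$$
where $u$ is the parent of $\MRCA(i,j)$ on $\psi$, and the minimum is over pairs of distinct taxa whose most recent common ancestor is not the root. The corresponding quantity under the multispecies coalescent is $1-e^{-f}$, with $f$ the length of the shortest internal edge.

\begin{defn}
A population process is \emph{homogeneous} if it arises as follows. The vertices of $\psi$ are dated, with all leaves at the same time. A single Markov process, whose transition rules may depend on time, is run down the tree. Its state consists of the population, its genealogy, and any further variables. At a speciation both daughters start from the current state and continue independently, and every taxon is sampled by the same rule.
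\end{defn}

Since the state may include whole genomes, spatial locations, and an environment, homogeneity places no restriction on the form of selection. The last part of the next proposition shows that it is needed only while ancestral variation is being sorted.

\begin{prop}\label{prop:eps}
Consider a population process on $\psi$.
\begin{enumerate}
\item If it is neutral, in the sense that given $\FF_v$ the fates of the genes in $P_v$ are exchangeable for every $v$, then $\varepsilon=0$.
\item If it is homogeneous, then $\varepsilon=0$.
\item Suppose each speciation $v$ is followed by a period of fixed duration in which, given $\FF_v$, the history along the path from $v$ to $i$ has the same distribution for all taxa $i$ below $v$. Suppose too that, with probability at least $1-\eta$, the population on such a path at the end of the period descends from a single gene of $P_v$. Then $\varepsilon\le\eta$.
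\end{enumerate}
\end{prop}

\begin{proof}
In the first case every $\pi_v^i$ is uniform. In the second, the history along the path from $v$ to $i$, including the choice of sample, has a conditional distribution that does not depend on $i$. In the third, let $\phi(x)$ be the probability, given $\FF_v$, that the population at the end of the period descends entirely from $x$. Then $\phi$ does not depend on $i$, and $\pi_v^i\ge\phi$. Hence $\|\pi_v^i-\pi_v^j\|\le1-\sum_x\phi(x)$, which has expectation at most $\eta$.
\end{proof}

Our basic homogeneous example is the \emph{$K$-allele Moran model}. Each population has $N$ genes, each carrying one of $K$ alleles. A gene with allele $k$ mutates to allele $l$ at rate $u_{kl}$. For each ordered pair of distinct genes, with alleles $k$ and $l$, an offspring of the first replaces the second at rate $r_{kl}$. Samples are drawn uniformly, and the state at the root is arbitrary. The rates may be any bounded, measurable, non-negative functions of time and of the allele counts, common to all edges, subject only to
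$$r_{kk}\ge1/2.$$
Taking all $r_{kl}=1/2$ gives the neutral model, with time in coalescent units. Taking $r_{kl}=1/2+s_k/N$ with $s_k\ge0$ gives the usual model of selection \citep{KN97}, and letting $s_k$ depend on the allele counts allows for dominance and frequency dependence.

\medskip

Homogeneity might appear so symmetric an assumption that any reasonable method should succeed under it. To see that this is not so, recall the generalized STAR methods of \citet{ADR13}. These fix a \emph{node numbering sequence} $a_0\ge a_1\ge\dots\ge0$, and set $D_T(i,j)=2a_r$ when the MRCA of $i,j$ on $T$ is $r$ edges from the root. NJst instead takes $D_T(i,j)$ to be the number of edges between $i$ and $j$ on the unrooted gene tree, and applies Neighbor Joining (NJ) to the average. A matrix \emph{strongly fits} $\psi$ if it is the matrix of path lengths for some assignment of positive lengths to the edges of $\psi$.

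We need one observation about NJ on five taxa $a,b,c,d,e$. For a matrix $D$, and $\{k,k',k''\}=\{c,d,e\}$, let
\begin{equation}\label{eq:L}
L_k=D(a,k)+D(b,k)+2D(k',k'').
\end{equation}
Then \emph{NJ can return the tree with cherries $ab$ and $k'k''$ only if $L_k$ is minimal among $L_c,L_d,L_e$.} Indeed, if NJ first joins $a$ and $b$, it next minimizes a four-point sum that equals $L_k/2$ plus a term independent of $k$. If it first joins $k'$ and $k''$, then this pair minimizes $3D(k',k'')-\sum_iD(k',i)-\sum_iD(k'',i)$, which equals $L_k$ plus a term independent of $k$.

\begin{ex}\label{ex:balanced}
Consider the Moran model with two alleles in $N/2$ copies each, no mutation, $r_{11}=r_{22}=1/2$, and $r_{12}=r_{21}=0$. This is the standard idealization of strong balancing selection, in which allele frequencies are held fixed \citep{KDH88}. At the root, let each allele form a clade with its stationary genealogy. As $N\to\infty$, the gene tree is obtained by assigning each sample an allele with a fair coin, running the multispecies coalescent separately for the two alleles, and joining the results at a root.

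Take the species tree $(((a,b)\tc\lambda_1,c)\tc\lambda_2,d)$ with $\lambda_1=\infty$ and $\lambda_2=0$, and let $p_r(i,j)$ be the probability that the MRCA of $i,j$ on $T$ has depth at least $r$. If $a$ and $b$ share an allele, they merge into a lineage exchangeable with those of $c$ and $d$. Otherwise they lie on opposite sides of the root, and $c$ and $d$ choose sides independently. The values of $(p_1,p_2)$ are therefore
$$
\begin{array}{c|ccc}
\text{pair}&\text{same allele}&\text{different alleles}&\text{overall}\\ \hline
ab&(1,\,2/3)&(0,\,0)&(1/2,\,1/3)\\
cd&(1/3,\,0)&(1/2,\,1/6)&(5/12,\,1/12)\\
ac,\,ad,\,bc,\,bd&(1/3,\,0)&(1/2,\,1/12)&(5/12,\,1/24).
\end{array}
$$
The expected STAR distance is $2a_0-2(a_0-a_1)p_1-2(a_1-a_2)p_2$. For every strictly decreasing numbering, this is an ultrametric that strongly fits the wrong tree $((a,b),(c,d))$, and UPGMA returns that tree.

For NJst, take $((((a,b)\tc\lambda_1,c)\tc\lambda_2,d)\tc\lambda_3,e)$ with $\lambda_1=\lambda_3=\infty$ and $\lambda_2=0$. Let $w_{ij}$ be the probability that $ij$ is a cherry of the unrooted gene tree. Since $D_T(i,j)$ is 2 plus the number of cherries containing exactly one of $i,j$, symmetry between $a$ and $b$ gives
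$$\EE(L_c-L_e)=4(w_{ae}+w_{cd}-w_{ac}-w_{de}).$$
If $a$ and $b$ share an allele, the cherries are $ab$ and one of $cd,ce,de$, with equal probabilities, so this case contributes 0. Suppose their alleles differ. If those of $c$ and $d$ also differ, the cherries are $ac,bd$ or $ad,bc$. If not, $c$ and $d$ form an exchangeable triple with one of $a,b$, while the other forms a cherry with $e$. The conditional probabilities of $ae,cd,ac,de$ are thus $1/4,1/6,1/3,0$. Hence $\EE(L_c-L_e)=1/6>0$, and NJ cannot return the species tree.

These conclusions rest on strict inequalities, so they persist for positive finite edge lengths and large finite $N$. By the law of large numbers, both methods then fail with probability approaching 1. The same happens, for small enough $\lambda_2$, if any positive fraction of loci are of this kind and the rest are neutral, since at $\lambda_2=0$ neutral loci favor no resolution.
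\end{ex}

Each allele in this example is carried by a random subset of the samples. The failure is thus akin to that of NJst under randomly missing taxa, found by \citet{RNW20}, although here no data are missing.

\section{Consistent inference from triples and quartets}\label{sec:main}

Given a population process on $\psi$, define its \emph{margin} as
$$\Gamma=\min\big(\PP(T\text{ displays }q)-\PP(T\text{ displays }q')\big),$$
where $q$ ranges over the rooted triples and unrooted quartets displayed by $\psi$, and $q'$ over the two other resolutions of the same taxa. The following is the central result of the paper.

\begin{thm}\label{thm:main}
Every population process satisfies
$$\Gamma\ \ge\ \frac{\kappa^2}{2}-8\varepsilon.$$
If $\varepsilon=0$, and in particular if the process is homogeneous, then $\Gamma>0$ and the two incorrect resolutions of each triple or quartet are equally probable.
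\end{thm}

The proof uses no information on the distribution of the ancestral genealogy, so we begin with a lemma about one fixed tree.

Let $G$ be a rooted binary tree with leaf set $P$. Its clades include $P$ and the singletons. For a clade $U\ne P$, let $U'$ denote its sibling. Let $x\vee y$ be the smallest clade containing $x$ and $y$, and write
$$x\sim_z y\quad\text{if $x=y$ or $z\notin x\vee y$.}$$
For distinct leaves this says that $G$ displays the triple $xy|z$. For fixed $z$ it is an equivalence relation, whose classes are $\{z\}$ and the clades $U$ with $z\in U'$.

\begin{lem}\label{lem:squares}
Let $\mu$ be a random probability vector on $P$ with mean $\pi$, let $\delta=\mu-\pi$, and set
$$h=h(G)=\EE\sum_{x,y,z:\ x\sim_zy}\mu(x)\mu(y)\pi(z)-\frac13.$$
Then
\begin{equation}\label{eq:squares}
h=\EE\sum_{U\ne P}\delta(U)^2\pi(U')+\EE\sum_x\delta(x)^2\pi(x)+\frac23\sum_x\pi(x)^3.
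\end{equation}
Moreover, if $\Delta\ge0$ is the maximum of $\delta(U)$ over all clades, then
\begin{equation}\label{eq:bounds}
\EE\sum_x\mu(x)^3\le3h,\qquad \EE\Delta^3\le3h,\qquad \EE\sum_x\mu(x)^2\pi(x)\le\frac32h.
\end{equation}
\end{lem}

\begin{proof}
Summing over the classes of $\sim_z$ gives
$$\sum_{x\sim_zy}\mu(x)\mu(y)\pi(z)=\sum_{U\ne P}\mu(U)^2\pi(U')+\sum_x\mu(x)^2\pi(x).$$
Substitute $\mu=\pi+\delta$. The terms linear in $\delta$ have mean 0, and the quadratic terms give the first two sums in \eqref{eq:squares}. The constant term is the probability that $x\sim_zy$ when $x,y,z$ are drawn independently from $\pi$. Exactly one of $x\sim_zy$, $x\sim_yz$, $y\sim_xz$ holds, unless $x=y=z$, when all three do. By symmetry the constant term is $\frac13+\frac23\sum_x\pi(x)^3$, and \eqref{eq:squares} follows.

We next claim that for any disjoint clades $U_1,\dots,U_r$,
\begin{equation}\label{eq:cubes}
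\sum_{U\ne P}\delta(U)^2\pi(U')\ \ge\ \frac13\sum_j\delta(U_j)_+^3,
\end{equation}
where $s_+=\max(s,0)$. For each clade $U$ we have $\delta(U)_+\ge\sum_{U_j\subseteq U}(\mu(U_j)-\pi(U))_+$, and so
$$\delta(U)^2\ge\sum_{U_j\subseteq U}(\mu(U_j)-\pi(U))_+^2.$$
Now fix $j$, and follow the chain of clades from $U_j$ up to $P$. In passing from $U$ to its parent, the $\pi$-mass increases by $\pi(U')$. Since a left Riemann sum of a non-increasing function is at least its integral,
$$\sum_{U_j\subseteq U\ne P}(\mu(U_j)-\pi(U))_+^2\,\pi(U')\ \ge\ \int_{\pi(U_j)}^1(\mu(U_j)-s)_+^2\,ds=\frac13\delta(U_j)_+^3.$$
Summing over $j$ establishes \eqref{eq:cubes}.

Applying \eqref{eq:cubes} to the singletons, and using $\EE\delta(x)=0$, we find
$$3h\ge\EE\sum_x\big(\delta(x)^3+3\delta(x)^2\pi(x)+3\delta(x)\pi(x)^2+\pi(x)^3\big)=\EE\sum_x\mu(x)^3.$$
Applying it to one clade that attains $\Delta$ gives $3h\ge\EE\Delta^3$. The last bound follows from \eqref{eq:squares}, since $\EE\mu(x)^2=\EE\delta(x)^2+\pi(x)^2$.
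\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The subtree of $\psi$ induced by three or four taxa can be written as
$$((a,b),c),\qquad(((a,b),c),d),\qquad\text{or}\qquad((a,b),(c,d)).$$
In each case let $v=\MRCA(a,b)$ and $w=\MRCA(a,b,c)$. Let $x,y,z$ be the ancestors in $P_w$ of the genes $a,b,c$. Set $\pi=\pi_w^a$, and let $\mu$ be the conditional distribution of $x$ given $\FF_v$. Then
$$\EE(\mu\mid\FF_w)=\pi.$$
We may therefore apply Lemma \ref{lem:squares} conditionally on $\FF_w$, to any tree $G$ on $P_w$ determined by $\FF_w$. In what follows, distributions of ancestors in $P_w$ are conditional on $\FF_w$, and two of them are \emph{within $\varepsilon$} if their total variation distance has expectation at most $\varepsilon$.

Given $\FF_v$, the ancestors of $a$ and $b$ in $P_v$ are independent, with distributions $\pi_v^a$ and $\pi_v^b$, and the ancestry map $P_v\to P_w$ is known. The distribution of $(x,y)$ is thus within $\varepsilon$ of the symmetric distribution
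$$J=\EE(\mu\otimes\mu\mid\FF_w).$$
As $\PP(x=y)\ge\kappa$, it follows that $\EE\sum_x\mu(x)^2\ge\kappa-\varepsilon$. The inequalities of Cauchy--Schwarz and Jensen then give
\begin{equation}\label{eq:kappa}
\EE\sum_x\mu(x)^3\ \ge\ \Big(\EE\sum_x\mu(x)^2\Big)^2\ \ge\ \kappa^2-2\varepsilon.
\end{equation}

\smallskip

Consider first the triple, and let $G$ be the genealogy of $P_w$. The gene tree displays $ab|c$ exactly when $x\sim_zy$. This includes the case $x=y=z$, since then $a$ and $b$ descend from one of the two offspring of that gene, and $c$ from the other. Otherwise it displays $ac|b$ or $bc|a$, according as $x\sim_yz$ or $y\sim_xz$.

By Definition \ref{def:process} at $w$, the ancestor $z$ is conditionally independent of $(x,y)$, so the distribution of $(x,y,z)$ is within $2\varepsilon$ of $J\otimes\pi$. Under $J\otimes\pi$ the correct triple has probability $\frac13+h(G)$. By the symmetry of $J$, the other two each have probability $\frac13-\frac12h(G)$. A difference of two probabilities changes by at most twice the total variation distance. By \eqref{eq:bounds} and \eqref{eq:kappa}, the advantage of the correct triple is therefore at least
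\begin{equation}\label{eq:triple}
\tfrac32\,\EE h(G)-4\varepsilon\ \ge\ \tfrac12\kappa^2-5\varepsilon.
\end{equation}

\smallskip

For the caterpillar $(((a,b),c),d)$, the taxon $d$ is not below $w$, so the genealogy of $P_w$ together with the gene $d$ is determined by $\FF_w$. Reroot this tree at $d$ and delete $d$, to obtain a rooted binary tree $G$ on $P_w$. The quartets $ab|cd$, $ac|bd$, $bc|ad$ are determined from $G$ and $x,y,z$ just as the three triples were above, so \eqref{eq:triple} applies again.

\smallskip

For the balanced tree, let $G$ be the genealogy of $P_w$, and $t$ the ancestor of $d$ in $P_w$. The gene quartet is determined by $x,y,z,t$. It is $ab|cd$ exactly when
\begin{equation}\label{eq:event}
x=y,\quad\text{or}\quad z=t,\quad\text{or the paths $xy$ and $zt$ in $G$ are disjoint,}
\end{equation}
and interchanging $x$ and $y$ interchanges the other two outcomes. Let $\nu$ be the conditional distribution of $z$ given $\FF_{\MRCA(c,d)}$, and let $J'=\EE(\nu\otimes\nu\mid\FF_w)$. The distribution of $(x,y,z,t)$ is within $2\varepsilon$ of $J\otimes J'$. If $p$ is the overall probability of \eqref{eq:event} under the latter, the correct quartet thus has advantage at least $\frac32(p-\frac13)-4\varepsilon$.

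For fixed $x,y$, condition \eqref{eq:event} is an equivalence relation between $z$ and $t$. If $x=y$ it has one class. Otherwise its classes are $\{x\}$, $\{y\}$, and the leaf sets of the subtrees hanging from the path $xy$. Its probability under $J'$ is a sum over these classes $C$, and
$$\sum_C\EE(\nu(C)^2\mid\FF_w)\ \ge\ \sum_C\pi_w^c(C)^2.$$
Replacing $J'$ by $\pi_w^c\otimes\pi_w^c$ can therefore only decrease $p$, and replacing that by $\pi\otimes\pi$ changes the result by at most $2\varepsilon$.

Now let $G_t$ be $G$ rerooted on the pendant edge of $t$ (or $G$ itself if it has one leaf). If $x\sim_zy$ in $G_t$, then \eqref{eq:event} holds. Hence the correct quartet has advantage at least
\begin{equation}\label{eq:balanced}
\tfrac32\,\EE\sum_t\pi(t)h(G_t)-7\varepsilon\ \ge\ \tfrac12\kappa^2-8\varepsilon,
\end{equation}
again by \eqref{eq:bounds} and \eqref{eq:kappa}. This proves the inequality of the theorem.

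\smallskip

Finally, suppose $\varepsilon=0$. Then $(x,y)$ has exactly the symmetric distribution $J$, so in all three cases the incorrect resolutions are equally probable. For any pair $a,b$ in the definition of $\kappa$, choose $c$ so that $w$ is the parent of $v$. Then $\PP(x=y)=\EE\sum_x\mu(x)^2\ge\EE|P_w|^{-1}>0$. Thus $\kappa>0$, and so $\Gamma>0$.
\end{proof}

\begin{cor}\label{cor:consistent}
Suppose $m$ gene trees are generated independently by population processes on $\psi$, which may differ from locus to locus, each with margin at least $g>0$. If $0<\alpha<1$ and
$$m\ge2g^{-2}\log(n^4/\alpha),$$
then with probability at least $1-\alpha$ every triple and quartet of $\psi$ is strictly more frequent than its alternatives. In that event $\psi$ is the unique rooted binary tree, and its unrooted version the unique unrooted binary tree, agreeing with the greatest number of gene tree triples and quartets, respectively.

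In particular, these criteria are statistically consistent under every homogeneous process, and under every population process with $\varepsilon<\kappa^2/16$.
\end{cor}

\begin{proof}
For each triple or quartet of $\psi$ and each alternative to it, the difference of their counts is a sum of $m$ independent variables in $[-1,1]$ with means at least $g$. By Hoeffding's inequality it is non-positive with probability at most $\exp(-mg^2/2)$. There are $2\binom n3+2\binom n4\le n^4$ such differences. When all are positive, $\psi$ uniquely maximizes each term of either score, and a binary tree is determined by its triples or quartets. The last claim follows from Theorem \ref{thm:main}.
\end{proof}

The quartet criterion is the one optimized by the exact version of ASTRAL. The same event ensures the success of $R^*$ consensus \citep{Degnan09} and of quartet distance consensus \citep{Rhodes20}, which use only the most frequent resolutions and run in polynomial time.

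\begin{ex}\label{ex:sharp}
Neither term in Theorem \ref{thm:main} can be improved by more than a constant factor. On the species tree $((a,b),c)$, suppose no births or deaths occur below the root, apart from the splitting at speciations.

If there are $K$ genes and sampling is uniform, then $\varepsilon=0$ and $\kappa=1/K$. Equation \eqref{eq:squares} gives $\Gamma=\frac32h=\kappa^2$.

Suppose instead that the root population consists of two very large clades. Let the sample from taxon $i$ come from the first with probability $p_i$, and be uniform within its clade. In the limit of large clades,
$$\PP(ab|c)-\PP(ac|b)=(p_c-p_b)(1-2p_a).$$
With $p_a=p_b=1/4$ and $p_c=1/4-\varepsilon$, the heterogeneity is $\varepsilon$ and the margin is $-\varepsilon/2$.
\end{ex}

Some control of heterogeneity is therefore necessary. Known asymmetries in triple probabilities arise when species are founded from different parts of a subdivided ancestor \citep{SP08}, or when purifying selection acts in species of different sizes \citep{He20}. By Theorem \ref{thm:main}, any such asymmetry in a population process requires $\varepsilon>0$.

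\section{Finite samples under selection}

Under the coalescent the margin is $1-e^{-f}$, which is of order $f$ for short edges, while Theorem \ref{thm:main} gives only order $f^2$. Although Example \ref{ex:sharp} shows the square is needed in general, the linear rate returns when the number of alleles is bounded. The reason is that selection, however strong, cannot distinguish two genes with the same allele.

\begin{thm}\label{thm:moran}
For any $K$-allele Moran model on a species tree whose internal edges have length at least $f$,
$$\Gamma\ \ge\ \frac1{4K^2}\min\Big(f,\frac1{14K}\Big).$$
\end{thm}

\begin{proof}
The process is homogeneous, so $\varepsilon=0$. We keep the notation of the proof of Theorem \ref{thm:main}, and condition on $\FF_w$ throughout. By the left sides of \eqref{eq:triple} and \eqref{eq:balanced}, it is enough to show that every rooted binary tree $G$ on $P_w$ satisfies
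\begin{equation}\label{eq:goal}
h(G)\ge\min\Big(\frac f{6K^2},\frac1{81K^3}\Big).
\end{equation}

Follow the population along the path from $w$ to $v$, which has length $\ell\ge f$. For a gene $p$ alive at time $s$ after $w$, let $\rho_s(p)$ be the probability, given the history of this path up to time $s$, that the sample $a$ descends from $p$. By the Markov property and the symmetry of the rates, $\rho_s(p)$ depends only on $s$, the allele counts, and the allele of $p$. Let $\mu_s^k(x)$ be the sum of $\rho_s(p)$ over the descendants $p$ of $x\in P_w$ that carry allele $k$, and let $\mu_s=\sum_k\mu_s^k$.

Then $\mu_s$ is a bounded martingale, with $\mu_0=\pi$ and $\mu_\ell=\mu$. Let $h_s$ be the quantity of Lemma \ref{lem:squares} for $\mu_s$, so that
$$h_s+\frac13=\sum_z\pi(z)\sum_{\text{classes $C$ of }\sim_z}\EE\,\mu_s(C)^2.$$
In particular, $h_s$ is non-negative and non-decreasing.

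The increase in the second moment of a bounded martingale is at least the expected sum of the squares of its jumps. We count only the jumps in which an offspring of a gene $p$ replaces a gene $q$ with the same allele. Such an event leaves the allele counts unchanged. If $p$ and $q$ descend from $x$ and $y$, it therefore moves mass $\rho_s(p)=\rho_s(q)$ from $y$ to $x$, and has no other effect on $\mu_s$. When $x\not\sim_zy$, the squared jumps over the classes of $\sim_z$ sum to $2\rho_s(p)\rho_s(q)$. Since the event occurs at rate at least $1/2$,
\begin{equation}\label{eq:integral}
h_\ell\ge\int_0^\ell\Psi_s\,ds,\qquad\text{where}\quad
\Psi_s=\EE\sum_k\sum_{x\ne y}\mu_s^k(x)\mu_s^k(y)\,\pi(x\vee y).
\end{equation}

To bound $\Psi_s$, let $m_k=\mu_s^k(P_w)$ and $H=\sum_km_k^2$. Since $\sum_km_k=1$, we have $H\ge1/K$ and $\sum_km_k^3\ge H^2$. With $\Delta$ defined from $\mu_s$ as in Lemma \ref{lem:squares},
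$$\pi(x\vee y)\ge\mu_s(x\vee y)-\Delta\ge\mu_s^k(x\vee y)-\Delta.$$
Among any three leaves, distinct or not, at least two lie in the smallest clade containing the other two. Thus $\sum_{x,y}\mu_s^k(x)\mu_s^k(y)\mu_s^k(x\vee y)\ge\frac23m_k^3$, and
$$\sum_k\sum_{x,y}\mu_s^k(x)\mu_s^k(y)\,\pi(x\vee y)\ \ge\ \frac23H^2-\Delta H\ \ge\ \frac13H^2-\frac34\Delta^2.$$
The terms with $x=y$ contribute at most $\sum_x\mu_s(x)^2\pi(x)$ to the left side. Removing them, and applying \eqref{eq:bounds} with Jensen's inequality, yields
$$\Psi_s\ge\frac1{3K^2}-\frac34(3h_s)^{2/3}-\frac32h_s.$$

If $h_\ell\ge1/(81K^3)$, then \eqref{eq:goal} holds. Otherwise $h_s<1/(81K^3)$ for all $s\le\ell$, and each subtracted term is at most $1/(12K^2)$. Then $\Psi_s\ge1/(6K^2)$, and \eqref{eq:goal} follows from \eqref{eq:integral}.
\end{proof}

Combining this with Corollary \ref{cor:consistent} gives the following.

\begin{cor}\label{cor:sample}
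Suppose independent loci follow Moran models with at most $K$ alleles, each locus with its own selection and mutation rates. If the internal edges of the species tree have length at least $f$, where $0<f\le1/(14K)$, then
$$m\ge32K^4f^{-2}\log(n^4/\alpha)$$
gene trees suffice for the triple and quartet criteria to be correct with probability at least $1-\alpha$.
\end{cor}

Under the neutral coalescent, for large $n$ and small $f$, there are species trees on which exact ASTRAL requires a number of gene trees of order $f^{-2}\log n$ \citep{SRM18}. For fixed $K$, then, selection increases its worst-case requirement by at most a constant factor.

\begin{rmk}
The bound of Theorem \ref{thm:moran} does not involve $N$. It therefore holds for any limit of these gene tree distributions, including those obtained from diffusion approximations with weak selection, and from limits of strong selection such as Example \ref{ex:balanced}.
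\end{rmk}

\section{STAR and other distance encodings}

By an \emph{encoding} we mean any assignment of a real symmetric matrix $D_T$, with zero diagonal, to each rooted binary tree $T$ on $\mathcal X$. It is \emph{equivariant} if relabeling the leaves of $T$ permutes the rows and columns of $D_T$ accordingly. We do not require that $D_T$ fit $T$, or even that it be a metric.

Under the coalescent, \citet{ADR13} found a family of encodings for which $\EE(D_T)$ strongly fits the species tree, and reported evidence of others. We now show that none has this property for all homogeneous processes.

\begin{thm}\label{thm:nogo}
For every encoding on $n\ge5$ taxa, there is a homogeneous process on a binary species tree $\psi$ for which $\EE(D_T)$ does not strongly fit $\psi$.

Moreover, for every equivariant encoding on five taxa, there is a homogeneous process under which NJ, applied to the average of the $D_T$, is not a consistent estimator of the unrooted species tree.
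\end{thm}

\begin{proof}
Consider first an equivariant encoding on $\{a,b,c,d,e\}$. Suppose, for a contradiction, either that $\EE(D_T)$ strongly fits $\psi$ for all homogeneous processes, or that NJ is consistent for all of them. Let
$$\psi_c=((((a,b),c),d),e),\quad\psi_d=((((a,b),d),c),e),\quad\psi_e=(((a,b),(c,d)),e),$$
and compute $L_c,L_d,L_e$ from $D_T$ by \eqref{eq:L}. Then every homogeneous process on $\psi_k$ satisfies
\begin{equation}\label{eq:minimal}
\EE L_k=\min(\EE L_c,\EE L_d,\EE L_e).
\end{equation}
Under the first supposition this follows from the four-point condition. Under the second it follows from the law of large numbers and the observation on NJ in Section \ref{sec:model}.

\smallskip

We apply \eqref{eq:minimal} to the following processes. The root population has five alleles, related by the tree $((((1,2),3),4),5)$, and each allele is a caterpillar clade of $R$ genes. No births or deaths occur, apart from the splitting at speciations. Each population carries a probability vector of weights on the alleles, which may be viewed as fitnesses set by a fluctuating environment. A taxon is sampled by choosing an allele according to its weights, and then a gene of that allele uniformly.

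Fix a positive probability vector $\pi$, and small vectors $\eta,\theta$ with coordinate sum 0. At time 0, the time of the root, the weights are $\pi$. At time 1 each population adds $\eta$ or $-\eta$ to its weights, with equal probabilities. At time 2 each population whose earlier step was $+\eta$ adds $\theta$ or $-\theta$, with equal probabilities. The two speciations separating $\{a,b\}$, $c$, and $d$ occur between times 1 and 2. The taxa $a$ and $b$ split at time 3, and sampling occurs at time 4. This defines a homogeneous process on each $\psi_k$.

The joint distribution of the root ancestors of the five samples does not depend on $k$. As $R\to\infty$ these ancestors are distinct with probability approaching 1, and they then determine $T$. The three gene tree distributions therefore have a common limit. By \eqref{eq:minimal}, the statistic
$$F=2L_e-L_c-L_d$$
has expectation 0 in this limit.

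Let $\Phi$ be the multilinear form on $(\mathbb R^5)^5$ whose value at the standard basis vectors $(\mathbf e_{i_1},\dots,\mathbf e_{i_5})$ is the limiting expectation of $F$, given that $a,\dots,e$ carry alleles $i_1,\dots,i_5$. By equivariance, $\Phi$ is symmetric in its first two arguments, and in its third and fourth. Writing $\mu=\pi+\eta$ and $\mu'=\pi-\eta$, we have shown
$$\Phi(\mu,\mu,\mu,\mu,\pi)+\Phi(\theta,\theta,\mu,\mu,\pi)+\Phi(\mu',\mu',\mu',\mu',\pi)=0.$$
Subtracting the same equation for $\theta=0$ gives $\Phi(\theta,\theta,\mu,\mu,\pi)=0$, and by rescaling we may take $\theta=\mathbf e_1-\mathbf e_3$. This polynomial identity holds on a non-empty open set of pairs $(\mu,\pi)$ of probability vectors. Being homogeneous in each of $\mu$ and $\pi$, it holds for all $\mu,\pi\in\mathbb R^5$. Polarizing in $\mu$ then gives
\begin{equation}\label{eq:polar}
\Phi(\theta,\theta,\mathbf e_2,\mathbf e_4,\mathbf e_5)=\Phi(\theta,\theta,\mathbf e_2,\mathbf e_5,\mathbf e_4)=0.
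\end{equation}

Suppose $c,d,e$ carry alleles $2,4,5$, and each of $a,b$ carries 1 or 3. If $a$ and $b$ carry the same allele, the gene tree is $T_1=((((a,b),c),d),e)$. If not, it is $T_2=((((a,c),b),d),e)$, up to interchanging $a$ and $b$. The first equation in \eqref{eq:polar} thus says $F(T_1)=F(T_2)$. The second says the same of the two trees obtained by interchanging $d$ and $e$.

Let $d_{ij}$ be the entry that the encoding assigns to the leaves in positions $i,j$ of a caterpillar $((((1,2),3),4),5)$. Equivariance gives $d_{1j}=d_{2j}$ for $j\ge3$, and from \eqref{eq:L} we compute
\begin{align*}
F(T_1)&=-2d_{13}-2d_{14}+4d_{15}+4d_{34}-2d_{35}-2d_{45},\\
F(T_2)&=-d_{12}-d_{13}+3d_{14}-d_{34}+2d_{35}-2d_{45}.
\end{align*}
With $\beta_j=d_{3j}-d_{1j}$ for $j=2,4,5$, equations \eqref{eq:polar} become
$$\beta_2=5\beta_4-4\beta_5,\qquad\beta_2=5\beta_5-4\beta_4.$$
Hence $\beta_2=\beta_4=\beta_5$. Subtracting this common value from the off-diagonal entries in row and column 3 thus leaves a matrix invariant under all permutations of $1,2,3$.

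Now take the homogeneous process in which every population has a single gene, so that $T=\psi$ always. If $\psi$ is a caterpillar, then $d_{12}+d_{34}=d_{13}+d_{24}$, so $D_\psi$ does not strongly fit $\psi$. Furthermore, the three caterpillars obtained by permuting $a,b,c$ in $T_1$ have matrices that differ only by adding constants to the off-diagonal entries of a row and its column. Such a change shifts the NJ criterion equally for all pairs, at every step. NJ therefore behaves identically on these three species trees, whose unrooted topologies differ. Both suppositions are contradicted.

\smallskip

It remains to prove the first claim for an arbitrary encoding $D$ on $n\ge5$ taxa. Suppose $\EE(D_T)$ always strongly fits $\psi$. Fix taxa $a,b,c,d,e$, and a rooted binary tree $S$ on $\mathcal X\smallsetminus\{a,b,c,d\}$. For a tree $T$ on the five taxa, replace the leaf $e$ by $S$, encode the result, and let $D'_T$ be the submatrix indexed by $a,b,c,d,e$.

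Any homogeneous process on five taxa extends to one on $\mathcal X$: at the sampling time reduce each population to its sampled gene, and let the speciations of $S$ occur afterwards. The new gene tree is the old one with $e$ replaced by $S$. Thus $\EE(D'_T)$ always strongly fits the five-taxon species tree. The matrices strongly fitting a given tree form a convex set, so the same is true of
$$\overline D_T(i,j)=\frac1{120}\sum_\tau D'_{\tau T}(\tau i,\tau j),$$
where $\tau$ runs over the permutations of the five taxa. But $\overline D$ is equivariant, and we have shown this to be impossible.
\end{proof}

\begin{rmk}
The restriction to $n\ge5$ is necessary. On four taxa the NJst distance between $i$ and $j$ is 2 if they form a cherry of the unrooted gene tree, and 3 otherwise. By Theorem \ref{thm:main}, its expectation strongly fits the species tree whenever $\varepsilon=0$.
\end{rmk}

\section{Discussion}

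Under the multispecies coalescent, one symmetry accounts for the consistency both of quartet methods and of methods that average topological distances. Our results show that the two depend on it to very different degrees. Whether a gene tree displays a quartet is decided by four lineages, and for these a martingale property is enough. The distance between two leaves is affected by every other lineage in the sample, and Theorem \ref{thm:nogo} shows that without exchangeability no encoding makes these effects cancel. Distance methods can still be used safely if, as in quartet distance consensus, the vote on each quartet is taken before distances are computed.

For data analysis, this suggests that selection at a locus is not in itself a reason to exclude it from a quartet analysis. The concern is selection that sorts ancestral variation differently in different descendants, whether through different environments or different population sizes. By Proposition \ref{prop:eps}, differences that arise after this variation has been lost are harmless. In an ancient radiation, what matters is how alike the species were at the time, and not how alike they are today. Example \ref{ex:balanced} also shows that a persistent disagreement between ASTRAL and NJst need not indicate gene flow or gene tree error.

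Our guarantees concern topologies only. They do not justify converting quartet frequencies to edge lengths in coalescent units, or using coalescent likelihoods. They assume independent loci, so randomness shared by the whole genome, such as realized population sizes, must be regarded as fixed when assessing $\varepsilon$. They also assume correct gene trees, and estimation error is a separate source of inconsistency even under neutrality \citep{RNW19}.

Two quantitative questions remain. We have not determined the best dependence on $K$ in Corollary \ref{cor:sample}, which matters for loci with many selected sites. Nor do we know how short an edge must be before STAR or NJst is misled under realistic purifying selection. Since the expected distances in Example \ref{ex:balanced} exactly fit an incorrect tree, checking that average distances are close to ultrametric will not always reveal such a failure.

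\end{document}
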